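# ℓ₁- and ℓ₂-Norm Joint Regularization Needs Exponentially Fewer Gaussian Measurements than Total Variation for Finely Sampled Step Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a one-dimensional, periodic, piecewise constant signal of length $N$ from Gaussian measurements by minimizing $\lambda\|\nabla u\|_1-\tau\|\nabla u\|_2$, where $0\le\tau\le\lambda$. The signal is fixed before the matrix is drawn. Firstly, we give an explicit quantity $m$, determined by the signal and by $\tau/\lambda$, such that $O(m+\log\log N)$ measurements yield exact and stable recovery. No separation of the jumps is assumed. This order is optimal for stable recovery by the model at every signal whose jumps alternate in sign. Secondly, for a fixed step function sampled on finer and finer grids and any fixed $0<\tau\le\lambda$, noise-free recovery has a sharp threshold at $\log\log N/\log\log\log N$ measurements. Total variation minimization, the case $\tau=0$, needs order $\log N$. Finally, with $O(m+\log\log N)$ noise-free measurements, the global minimizer can be computed in time polynomial in $N$ and in the ratio of the signal amplitude to its smallest jump.

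## 1. Introduction

Compressive sensing (CS) [1, 2] reconstructs a structured signal $x\in\mathbb R^N$ from a short vector of linear measurements
$$y=Ax+e,\qquad A\in\mathbb R^{M\times N},\quad \|e\|_2\le\epsilon. \tag{1}$$
In this paper the entries of $A$ are independent $\mathcal N(0,1/M)$ variables, and $x$ is piecewise constant with $K$ jumps. The standard decoder minimizes the total variation (TV), that is, the $\ell_1$-norm of the gradient [3]. We ask how many measurements are saved when a multiple of the $\ell_2$-norm of the gradient is subtracted. The related work falls into three groups.

*(i) Joint Regularization.* The penalty $\ell_1-\ell_2$ was developed in [4–6], where it outperformed $\ell_1$ in experiments with coherent dictionaries. A variant for image gradients appears in [7]. Liu, Chen, Zhou, and Li [8] analyzed $\lambda\ell_1-\tau\ell_2$ under coherence and restricted isometry conditions. They argued that it can give a smaller error than $\ell_1$ while remaining tractable, and they proposed image restoration as a further application. Their coherence condition, however, is stricter than the one for $\ell_1$. Tran and Webster [9] showed that the null space property for $\ell_1$ also suffices for $\ell_1-\ell_2$; see [10, 11] for further guarantees. These results do not lower the order of the number of measurements.

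*(ii) TV Minimization.* Cai and Xu [12] proved that recovering all signals with $K$ jumps by TV takes $\sqrt{NK}$ Gaussian measurements, up to a logarithm. Genzel, März, and Seidel [13] showed that $O(\Delta^{-1}K\log^2N)$ suffice for a given signal whose pieces have length at least $\Delta N/(K+1)$. Both papers use free boundary conditions.

*(iii) Estimation of Step Signals.* Under a minimum length condition, TV denoising has risk of order at most $K\log(eN/K)$ times the noise variance [14]. Reciprocal piece lengths and interpolating weight vectors enter the TV risk bounds of [15, 16], and our weights are of the same kind. An iterated logarithm appears in the minimax risk for monotone step signals [17].

Motivated by the claims of [8], we show that the $\ell_2$ term changes the order of the sample complexity. For a fixed periodic signal and $0\le\tau\le\lambda$, we obtain the following results.

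1. $O(m+\log\log N)$ measurements give stable recovery, where $m$ is defined in (4) (Theorem 6). If the jumps alternate in sign, this order is also necessary, whatever their positions and heights (Theorems 8 and 11). For a square wave,
$$m=K+K\log\min\{N/K,\ K\lambda^2/\tau^2\}. \tag{2}$$
Thus $m$ stops growing with the resolution when $\tau>0$.
2. For a fixed step function and fixed $\tau/\lambda>0$, exact recovery has a sharp threshold at $\log\log N/\log\log\log N$ as $N\to\infty$. TV needs order $\log N$ (Theorem 9).
3. Under the condition of Theorem 6, the noise-free problem can be solved globally in time polynomial in $N$ and $\|x\|_\infty/a_{\min}$, where $a_{\min}$ is the smallest jump size (Theorem 7).

Section 2 describes the model and the structure of its descent set. Section 3 derives the recovery guarantees, and Section 4 gives the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

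## 2. The Sparse Signal Recovery Model

### 2.1. Problem Reformulation

Let $N\ge16$ and read indices modulo $N$. *Edge* $j$ joins samples $j$ and $j+1$, and $(\nabla u)_j=u_{j+1}-u_j$. The signal $x$ is nonconstant, with jumps at edges $t_1<\dots<t_K$, so $K\ge2$. The jump heights are $a_k=(\nabla x)_{t_k}\ne0$. The *pieces* $I_k=(t_k,t_{k+1}]$ have lengths $n_k$, where $k$ is read modulo $K$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $\lambda>0$, $\alpha=\tau/\lambda\in[0,1]$, and $F(z)=\|z\|_1-\alpha\|z\|_2$. The model is
$$P_{1,2,\epsilon}\colon\quad \min_u F(\nabla u)\quad\text{s.t.}\quad\|y-Au\|_2\le\epsilon, \tag{3}$$
and $P_{1,2}$ denotes the case $\epsilon=0$.

**Definition 1.** The signal $x$ is *exactly recovered* if it is the unique solution of $P_{1,2}$. It is *stably recovered* if, for all $\epsilon\ge0$ and $\|e\|_2\le\epsilon$, every feasible point of (3) whose objective is at most that of $x$ lies within $3\epsilon$ of $x$. This includes every minimizer.

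Both properties depend only on the action of $A$ on the *descent set*
$$\mathcal D=\{h: F(\nabla(x+h))\le F(\nabla x)\}.$$
We will use two elementary facts.

**(F1)** The derivative of $F$ with respect to $|z_j|$ is $1-\alpha|z_j|/\|z\|_2\in[0,1]$. Hence $F$ is nondecreasing in each $|z_j|$ and is $1$-Lipschitz for the $\ell_1$-norm.

**(F2)** If $v\neq0$ is constant on each piece, then $F(\nabla(x+tv))$ is concave in $t$ near $0$. Hence $\mathcal D$ contains a nonzero multiple of $v$.

The role of $\alpha$ can be seen geometrically. Displacing a jump leaves the objective unchanged, and displacements at very different scales are nearly orthogonal. TV is also unchanged by mixtures of displacements, which blur the jump. Excluding all mixtures costs about one measurement per scale. When $\alpha>0$, blurring raises the objective, so essentially only pure displacements survive at fine scales. The cost is then the logarithm of the number of scales.

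### 2.2. Sparse Solution Analysis

**Definition 2.** Put
$$\sigma=\sum_k\frac1{n_k},\qquad L=\sqrt{N/\sigma},\qquad \gamma_k=\frac{\alpha|a_k|}{\|a\|_2},$$
$$s_k=\max\{1,\gamma_k^2L\},\qquad L_k=\min\{L,\max(n_{k-1},n_k)\}.$$
With $\log_+=\max\{\log,0\}$, the *complexity* of $x$ at weight $\alpha$ is
$$m=\sqrt{N\sigma}+\sum_{k=1}^K\log_+\frac{L_k}{s_k}. \tag{4}$$

We have $1\le s_k\le L$, and the Cauchy–Schwarz inequality gives
$$K\le\sqrt{N\sigma}=N/L=L\sigma\le m. \tag{5}$$
For $\alpha>0$,
$$m\le\sqrt{N\sigma}+2\sum_k\log(1/\gamma_k). \tag{6}$$
The right side of (6) depends on the lengths only through the proportions $n_k/N$.

An edge is *internal* to an interval $B$ of samples if it joins two samples of $B$. Let $V_B(h)$ be the sum of $|(\nabla h)_j|$ over these edges. For a partition $\mathcal P$ of the samples into intervals, define
$$\|h\|_{\mathcal P}=\sum_{B\in\mathcal P}\sqrt{|B|}\,V_B(h).$$
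Refining $\mathcal P$ cannot increase this seminorm. The following deterministic statement underlies all our upper bounds.

**Conclusion 1.** *There is a family of at most $64^K\log_2(2N)$ partitions, each with at most $Cm$ intervals, such that every $h\in\mathcal D$ satisfies*
$$\|h\|_{\mathcal P}\le C\sqrt m\,\|h\|_2 \tag{7}$$
*for some $\mathcal P$ in the family.*

*Proof.* We begin with a lemma, proved in the Appendix, which measures the cost of splitting a jump.

**Lemma 3.** *Let $E_1,\dots,E_K$ be disjoint nonempty sets of edges. Let $\theta_j\in[0,1]$, with $\theta_j=1$ outside their union. Given $z$ with $F(z)\le F(a)$, put*
$$z'_j=(1-\theta_j)z_j,\qquad b_k=\sum_{j\in E_k}z'_j,\qquad\rho=\|b-a\|_1.$$
*Let $j^*$ maximize $|z_j|$. Then there are $j_k\in E_k$ such that*
$$\sum_{j\ne j^*}\theta_j|z_j|\le4\rho,\qquad \sum_k\gamma_k\big\|z'_{E_k}-a_k\mathbf 1_{\{j_k\}}\big\|_1\le19\rho. \tag{8}$$

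Fix $h\in\mathcal D$, and set $r=\|h\|_2$ and $z=\nabla(x+h)$. Away from the jumps of $x$ we have $z=\nabla h$.

*Step 1: weights.* Let $E_k$ consist of the edges $t_k+d$ with $0\le d<n_k/2$ and the edges $t_k-d$ with $0\le d<n_{k-1}/2$. For such an edge $j$, let $n$ be the length of the piece on that side of $t_k$, and put
$$\theta_j=\phi(d)=\min\Big\{1,\ \frac{2d}n+\min\Big(\frac d{\sqrt{s_kL}},\sqrt{\frac dL}\Big)\Big\}.$$
The remaining edges are midpoints of pieces and get weight $1$. The function $\phi$ is concave and nondecreasing, vanishes at $0$, and equals $1$ for $d\ge\min(n/2,L)$. Therefore
$$\sum_{d\ge0}\big(\phi(d+1)-\phi(d)\big)^2\le\int_0^\infty(\phi')^2\le\frac4n+\frac{2+\frac12\log_+(L_k/s_k)}L.$$
By (5), these bounds sum to at most $12m/L$ over both sides of all jumps.

Let $p_k=(1-\theta)\mathbf 1_{E_k}$. Summation by parts gives
$$b_k-a_k=\sum_jp_k(j)(\nabla h)_j=\sum_i\big(p_k(i-1)-p_k(i)\big)h_i.$$
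Only samples in $I_{k-1}\cup I_k$ contribute. Two applications of the Cauchy–Schwarz inequality yield
$$\rho\le5\sqrt{m/L}\;r. \tag{9}$$

*Step 2: the largest entry.* We claim that
$$T:=\sum_j\theta_j|z_j|\le C\sqrt{m/L}\;r. \tag{10}$$
By (8) and (9), only the term $j^*$ needs attention. It vanishes if $j^*$ is a jump of $x$. Otherwise $j^*$ lies inside a piece of length $n$, at distance $d\le n/2$ from the nearest jump. Put $d'=\min(d,L)$ and $q=\lceil d'/2\rceil$.

The edges $j^*+i$ with $|i|<q$ lie inside the same piece and have weight at least $\theta_{j^*}/2$. On the near side of the midpoint this follows from the concavity and monotonicity of $\phi$. Beyond the midpoint, the distance to the other jump exceeds $n/4$, so the weight is at least $1/2$.

The means of $h$ over the $q$ samples after and before edge $j^*$ differ by
$$\sum_{|i|<q}(1-|i|/q)\,z_{j^*+i}.$$
This difference has modulus at most $\sqrt{2/q}\,r\le2r/\sqrt{d'}$. Also $\theta_{j^*}\le\sqrt{d'}\,(\sqrt{2/n}+1/\sqrt L)$. Hence
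$$\theta_{j^*}|z_{j^*}|\le8\rho+2\big(\sqrt{2/n}+1/\sqrt L\big)r.$$
Since $1/n\le\sigma\le m/L$, (10) follows.

*Step 3: a base partition.* Split $I_k$ into its first $\lceil n_k/2\rceil$ samples, attached to $t_k$, and the remaining samples, attached to $t_{k+1}$. In a half attached to $t_k$, number the samples starting from that jump. Cut after the samples numbered
$$c_1=\lceil s_k\rceil,\qquad c_{i+1}=c_i+\min(c_i,\lfloor L\rfloor).$$
A half with $n'$ samples yields at most $3+\log_+(L_k/s_k)/\log2+2n'/L$ intervals. The resulting partition $\mathcal P_0$ therefore has at most $8m$ intervals, and it does not depend on $h$.

Call the first interval of each half *central*. If $B$ is not central, each of its internal edges satisfies $\sqrt{|B|}\le\sqrt L\,\theta_j$. If $B$ is central at $t_k$ and has an internal edge, then $s_k>1$, so $\sqrt{|B|}\le\sqrt{2L}\,\gamma_k$.

Call $B$ *exceptional* if it is central at $t_k$ and $j_k$ is internal to it. There is at most one such interval for each $k$. For it, let $\widetilde V_B$ be the sum of $|z_j-a_k\mathbf 1_{\{j_k\}}(j)|$ over its internal edges. For all other intervals let $\widetilde V_B=V_B(h)$. Since $\|z-z'\|_1=T$ and $\gamma_k\le1$, (8)–(10) give
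$$\sum_{B\in\mathcal P_0}\sqrt{|B|}\,\widetilde V_B\le\sqrt L\,T+\sqrt{2L}\,(T+19\rho)\le C\sqrt m\,r. \tag{11}$$

*Step 4: displaced jumps.* The edge $j_k$ splits an exceptional interval $B$ in two. Let $B'$ be the shorter part. Put $w_k=\pm a_k\mathbf 1_{B'}$, with the sign chosen so that $V_B(h-w_k)=\widetilde V_B$. On at least half of $B$ we have $h-w_k=h$. Hence, throughout $B$,
$$|h-w_k|\le U:=\widetilde V_B+\sqrt{2/|B|}\,\|h_B\|_2.$$
If $|a_k|\ge2U$, then $|h|\ge|a_k|/2$ on $B'$, so $\|w_k\|_2\le2\|h_B\|_2$. If $|a_k|<2U$, reset $w_k=0$ and use instead
$$\sqrt{|B|}\,V_B(h)\le\sqrt{|B|}\,(\widetilde V_B+|a_k|)\le3\sqrt{|B|}\,\widetilde V_B+3\|h_B\|_2.$$
Set $w_k=0$ for all other $k$, and let $w=\sum_kw_k$. The norms $\|h_B\|_2$ of the exceptional intervals sum to at most $\sqrt K\,r$. With (11), this gives
$$\|w\|_2\le2r,\qquad\|h-w\|_{\mathcal P_0}\le C\sqrt m\,r. \tag{12}$$

*Step 5: a common scale.* If $w=0$, take $\mathcal P=\mathcal P_0$. Otherwise, $\|w\|_2$ lies between $|a_k|$ and $\sqrt N|a_k|$, where $|a_k|$ is the largest height with $w_k\ne0$. So there is a number $R$ with
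$$\|w\|_2\le R\le2\|w\|_2,\qquad R\in\{2^i|a_k|:\ 1\le k\le K,\ 0\le i\le\log_2N\}.$$
Put $\nu_k=\lceil K\|w_k\|_2^2/R^2\rceil$, so that $\sum_k\nu_k\le2K$.

For each $w_k\ne0$, cut off $\min\{|B|,\lfloor\nu_kR^2/(Ka_k^2)\rfloor\}$ samples from its exceptional interval $B$, at the end where $B'$ lies. These samples include $B'$. The refined partition $\mathcal P$ has at most $9m$ intervals, and
$$\|w\|_{\mathcal P}\le R\sum_k\sqrt{\nu_k/K}\le\sqrt{2K}\,R\le C\sqrt m\,r.$$
Together with (12), this proves (7).

Finally, $\mathcal P$ is determined by $R$, by $(\nu_k)$, and by the choice of one of four interval ends for each $k$. The number of possibilities is at most $K\log_2(2N)\cdot8^K\cdot4^K\le64^K\log_2(2N)$. □

## 3. Signal Recovery via ℓ₁- and ℓ₂-Norm Joint Minimization

Let $g$ be a standard Gaussian vector, and let $\omega(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$ denote the Gaussian width. We use three known facts.

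**(G1)** If $\mathcal T$ contains $0$ and lies in the ball of radius $R$ about $0$, then for $t\ge1$, with probability at least $1-e^{-t^2}$ [18, Theorem 1.4],
$$\sup_{v\in\mathcal T}\big|\|Av\|_2-\|v\|_2\big|\le C\,\frac{\omega(\mathcal T)+tR}{\sqrt M}.$$

**(G2)** A $\delta$-separated subset of $\mathcal T$ has at most $\exp(C\omega(\mathcal T)^2/\delta^2)$ points. This is Sudakov's inequality [19].

**(G3)** For subsets $\mathcal T_1,\dots,\mathcal T_n$ of the unit ball, Gaussian concentration [19] gives $\omega(\bigcup_i\mathcal T_i)\le\max_i\omega(\mathcal T_i)+\sqrt{2\log n}$.

The next estimate is proved in the Appendix by a Haar expansion, a tool also used for TV in [13].

**Lemma 4.** *If $\mathcal P$ has $n$ intervals, then for every integer $q\ge1$,*
$$\omega\big(\{h:\|h\|_{\mathcal P}\le V,\ \|h\|_2\le r\}\big)\le C\big(V/\sqrt q+\sqrt{nq}\,r\big).$$

For each partition in Conclusion 1, let $\mathcal U_{\mathcal P}$ be the set of unit vectors satisfying (7). These sets cover
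$$\mathcal T_x=\{h/\|h\|_2:\ h\in\mathcal D,\ h\ne0\}.$$

### 3.1. Noise-Free Signal Recovery

**Theorem 5.** *For every nonconstant $x$, every $\alpha\in[0,1]$, and every $M\ge m$, the probability that $x$ is not exactly recovered is at most*
$$\log_2(2N)\left(C\,\frac mM\sqrt{\log\frac{eM}m}\right)^M. \tag{13}$$

*Proof.* Recovery fails only if $\ker A$ meets some $\mathcal U=\mathcal U_{\mathcal P}$. For $u\in\mathcal U$ and $0<\delta\le2$, let
$$\mathcal U(u,\delta)=\{v-u:\ v\in\mathcal U,\ \|v-u\|_2\le\delta\}.$$
Lemma 4 with $q=\lceil1/\delta\rceil$ gives $\omega(\mathcal U(u,\delta))\le C\sqrt{m\delta}$. By (G2), this set has a $\delta/2$-net of size at most $e^{Cm/\delta}$. Starting at radius $2$ and halving repeatedly, we obtain a $\delta$-net of $\mathcal U$ of size at most $e^{Cm/\delta}$.

Take $\delta=m/M$, so that the net has at most $e^{CM}$ points. Fix a net point $u$ and apply (G1) with $t^2=M\log(e/\delta)$. Except with probability $(\delta/e)^M$,
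$$\sup_{v\in\mathcal U(u,\delta)}\|Av\|_2\le\delta':=C\delta\sqrt{\log(e/\delta)}.$$
On this event, a point of $\mathcal U\cap\ker A$ within $\delta$ of $u$ forces $\|Au\|_2\le\delta'$. By the chi-square lower tail bound, the latter has probability at most $(\sqrt e\,\delta')^M$. Sum over the net points and the partitions, and use $K\le m\le M$ to absorb the factor $64^K$. □

### 3.2. Noisy Signal Recovery

**Theorem 6.** *Let $x$ be nonconstant, $\alpha\in[0,1]$, and $t\ge1$. If*
$$M\ge C\,(m+\log\log N+t^2), \tag{14}$$
*then, with probability at least $1-e^{-t^2}$,*
$$|\langle Ah,Ah'\rangle-\langle h,h'\rangle|\le\tfrac14\|h\|_2\|h'\|_2\quad\text{for all }h,h'\in\mathcal D. \tag{15}$$
*On this event $x$ is exactly and stably recovered.*

*Proof.* Lemma 4 with $q=1$ and (G3) give
$$\omega(\mathcal T_x)\le C\sqrt m+\sqrt{2\log\big(64^K\log_2(2N)\big)}\le C\sqrt{m+\log\log N}.$$
Apply (G1) to the set of all $u\pm u'$ with $u,u'\in\mathcal T_x$. Under (14), the deviation on this set is at most $1/10$, and polarization gives (15). In particular,
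$$\tfrac{\sqrt3}2\|h\|_2\le\|Ah\|_2\le\tfrac{\sqrt5}2\|h\|_2\qquad(h\in\mathcal D). \tag{16}$$
If $h\in\mathcal D$ and $x+h$ is feasible, then $\|Ah\|_2\le2\epsilon$, so $\|h\|_2\le3\epsilon$. Such points form a nonempty compact set, so a minimizer exists. □

Theorem 6 includes TV as the case $\alpha=0$. If all $n_k\ge\Delta N/K$, then $m\le K/\sqrt\Delta+K\log(N/K)$. Apart from the boundary convention, this improves the bound of [13] in both $\Delta$ and $N$.

## 4. Realization Algorithm

Problem (3) is nonconvex when $\alpha>0$. We use projected gradient descent on sublevel sets, following the analysis of Oymak, Recht, and Soltanolkotabi [20]. After quantization, the projections can be computed exactly by dynamic programming.

*The Projected Gradient Algorithm*

1. Input: $A$, $y$, $\epsilon$, $\alpha$, a bound $H\ge\|x\|_\infty$, and an accuracy $0<\eta\le H$.
2. Put $q=\eta/(3N^{3/2})$. Let $\mathcal G$ be the set of vectors with entries in $q\mathbb Z\cap[-H-q,H+q]$.
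3. List all $R=q(i-\alpha\sqrt j)\ge0$ with integers $0\le i,j\le N(2H/q+2)^2$. Let $\Pi_R$ be a nearest point map onto $\{u\in\mathcal G:F(\nabla u)\le R\}$.
4. For each $R$, start from $u=0$ and repeat $u\leftarrow\Pi_R\big(u+A^T(y-Au)\big)$ exactly $\lceil\log_2(\sqrt NH/\eta)\rceil$ times.
5. Among the final iterates with $\|y-Au\|_2\le4\eta+8\epsilon$, return one with the least $F(\nabla u)$.

**Theorem 7.** *The algorithm uses a number of real arithmetic operations polynomial in $M$, $N$, and $H/\eta$. If (15) holds, its output satisfies*
$$\|\widehat x-x\|_2\le5\eta+11\epsilon.$$
*If also $\epsilon=0$ and $\eta\le\min_k|a_k|/20$, one further linear solve returns $x$, the unique global minimizer of $P_{1,2}$.*

*Proof.* To compute $\Pi_R$, scan the samples in order. The state consists of the first value, the current value, and the running sums of $|(\nabla u)_j|/q$ and $(\nabla u)_j^2/q^2$. For each state, store the least accumulated squared error. At the end, add the closing edge and test the constraint. There are polynomially many states and polynomially many values of $R$.

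We next find $x'\in\mathcal G$ with $h'=x'-x\in\mathcal D$ and $\|h'\|_2\le\eta$. Put $t=\min\{1,Kq/F(a)\}$, and round the entries of $x-t(x-x_1\mathbf 1)$ to the grid. If $t=1$, the result is constant. Otherwise (F1) gives $F(\nabla x')\le(1-t)F(a)+Kq=F(a)$. In both cases $h'\in\mathcal D$.

Since $\sum_ka_k=0$, we have $\|a\|_2\le\|a\|_1/\sqrt2$. Thus $\|x-x_1\mathbf 1\|_\infty\le\|a\|_1/2\le2F(a)$. It follows that $\|h'\|_\infty\le3Nq$ and $\|h'\|_2\le\eta$.

Consider the run with $R=F(\nabla x')$. All its errors lie in $\mathcal D$. Let $h,h^+$ be consecutive errors, and put $\zeta=h-A^TAh+A^Te$. By (15) and (16), every $v\in\mathcal D$ satisfies
$$|\langle v,\zeta\rangle|\le\beta\|v\|_2,\qquad\beta=\tfrac14\|h\|_2+\tfrac{\sqrt5}2\epsilon.$$
The projection gives $\|h^+-\zeta\|_2\le\|h'-\zeta\|_2$. Expanding the squares yields $(\|h^+\|_2-\beta)^2\le(\eta+\beta)^2$, so
$$\|h^+\|_2\le\tfrac12\|h\|_2+\eta+3\epsilon.$$
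The final error of this run is at most $3\eta+6\epsilon$. By (16), its final iterate passes the test in step 5. The output therefore satisfies $\widehat x-x\in\mathcal D$ and $\|A(\widehat x-x)\|_2\le4\eta+9\epsilon$. Now (16) gives the error bound.

Under the last assumptions of the theorem, the jumps of $x$ are exactly the edges where $|(\nabla\widehat x)_j|>10\eta$. By (F2) and (16), $A$ is injective on vectors that are constant on the pieces. Solving $Au=y$ in that subspace returns $x$. □

## 5. Optimality Results

### 5.1. The Influence of λ and τ

Call $I_k$ *extremal* if $a_ka_{k+1}<0$, and put
$$\chi=\frac1\sigma\sum_{I_k\text{ extremal}}\frac1{n_k}\in(0,1].$$
If the jumps alternate in sign, as they do in every two-valued signal, then $\chi=1$.

**Theorem 8.** *Let $x$ be nonconstant and $\alpha\in[0,1]$. If $1\le M\le c\chi m$, then with probability at least $0.99$, $x$ is not even a local minimizer of $P_{1,2}$.*

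*Proof.* The directional derivative of the objective at $x$ is the sublinear function
$$G(v)=\sum_{j\notin\{t_1,\dots,t_K\}}|(\nabla v)_j|+\sum_k(1-\gamma_k)\operatorname{sign}(a_k)(\nabla v)_{t_k}.$$
Since $\gamma_k+\gamma_{k+1}\le\sqrt2$, the unit vector
$$v_0=-\frac1{\sqrt{\chi\sigma}}\sum_{I_k\text{ extremal}}\frac{\operatorname{sign}(a_k)}{n_k}\mathbf 1_{I_k}$$
satisfies $G(v_0)\le-\frac12\sqrt{\chi\sigma}$. We construct unit vectors $v_1,\dots,v_n$ and numbers $\kappa_i>0$ with $G(v_i)\le\kappa_i$ and $\langle v_i,v_0\rangle\ge0$. They are of two types.

*Blocks.* Cut $I_k$ into $\max\{1,\lfloor n_k/\lceil L\rceil\rfloor\}$ intervals, each of which is either the whole piece or has length at least $L$. Take their normalized indicators. On extremal pieces, give them the sign of $v_0$. For a whole nonextremal piece, choose the sign that makes $G\le0$. Then $\kappa_i=2/\sqrt L$ works in all cases. The number of blocks lies between $N/(4L)$ and $2N/L$.

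*Displacements.* For each $k$ and each power of two $d$ with $s_k\le d<L_k$, move the jump $t_k$ by $d$ samples into the longer adjacent piece. Let $v_i$ be the normalized change of the signal. On an extremal piece it has the sign of $v_0$, and
$$G(v_i)=\gamma_k/\sqrt d\le\kappa_i:=\sqrt{s_k/(Ld)}.$$
Each $k$ contributes at least $\log_+(L_k/s_k)-1$ such vectors.

By (5), we have $n\ge m/8$ and
$$\sum_i\kappa_i^2\le8N/L^2+2K/L\le10\sigma.$$
The blocks are orthonormal. The Gram matrix of the rightward displacements is block diagonal with entries $2^{-|i-j|/2}$, so its norm is below $6$. The same holds for the leftward ones. Hence the matrix with columns $v_1,\dots,v_n$ has squared operator norm at most $13$.

Put $\widehat v_i=v_i+3\kappa_iv_0/\sqrt{\chi\sigma}$. Then $G(\widehat v_i)<0$ and $\|\widehat v_i\|_2\ge1$. The matrix with columns $\widehat v_i$ has squared operator norm at most $2(13+90/\chi)\le206/\chi$. Let $\mathcal C$ be the convex cone generated by these columns. Sublinearity gives $G<0$ on $\mathcal C\setminus\{0\}$.

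The statistical dimension of $\mathcal C$ is $\operatorname{sd}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|_2^2$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. Testing $g$ against $\sum_i\langle g,\widehat v_i\rangle_+\widehat v_i\in\mathcal C$ gives
$$\operatorname{sd}(\mathcal C)\ge\frac\chi{206}\sum_i\mathbb E\langle g,\widehat v_i\rangle_+^2\ge\frac{\chi m}{3296}.$$
By the kinematic bounds of [21, Section 7], if $M\le\operatorname{sd}(\mathcal C)/2$, then $\ker A$ meets $\mathcal C\setminus\{0\}$ with probability at least $1-Ce^{-c\operatorname{sd}(\mathcal C)}$. A sufficiently small constant in the theorem makes this at least $0.99$. □

### 5.2. Noise-Free Measurement Case

**Theorem 9.** *Fix the heights $a_1,\dots,a_K$, a number $\Delta>0$, and $\eta\in(0,1)$. Let $N\to\infty$ along signals with these heights and with all $n_k\ge\Delta N$. Put*
$$M_N=\frac{\log\log N}{\log\log\log N}.$$
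*For every fixed $\alpha\in(0,1]$, the probability of exact recovery tends to $1$ if $M\ge(1+\eta)M_N$, and to $0$ if $M\le(1-\eta)M_N$. For $\alpha=0$, the number of measurements needed for exact recovery with probability $1/2$ is of order $\log N$, with constants depending on $K$ and $\Delta$.*

*Proof.* For $\alpha=0$, (4) gives $m=K\log N+O(1)$, and $\chi\ge2\Delta/K$. Theorems 6 and 8 then give the last assertion.

For $\alpha>0$, $m$ is bounded by (6). The logarithm of (13) is then
$$\log\log_2(2N)-(1-o(1))M\log M,$$
which tends to $-\infty$ when $M\ge(1+\eta)M_N$. To prove failure below the threshold, we need one more lemma.

**Lemma 10.** *Let $u_0,\dots,u_{n-1}$ be the normalized indicators of nested intervals of lengths $2^0,\dots,2^{n-1}$. Let $\Omega\subset\mathbb R^M$ be a Borel set with $p=\mathbb P(Au_0\in\Omega)>0$. Then some $Au_i$ lies in $\Omega$ with probability at least $1-6/(np)$.*

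Indeed, corresponding coordinates of $Au_i$ and $Au_j$ have correlation $2^{-|i-j|/2}$. Expanding $\mathbf 1_\Omega$ in Hermite polynomials shows that the two events have covariance at most $2^{-|i-j|/2}p$; this is Gebelein's inequality. The number of successful indices has mean $np$ and variance at most $6np$. Chebyshev's inequality proves the lemma.

Deleting rows preserves failure, so we may take $M=\lfloor(1-\eta)M_N\rfloor$. Adding a constant to $x$ or changing its sign does not affect recovery. We may thus assume that $x=0$ on $I_1$ and $a_1>0$. Put $\bar x=x/\|x\|_2$. Below, $C'$, $c'$, and $c''$ may depend on $a$ and $\alpha$.

For $2^i\le\sqrt N$, let $u_i$ be the normalized indicator of the first $2^i$ samples of $I_1$. The signal
$$x^{(i)}=x-a_12^{i/2}u_i$$
is $x$ with one jump displaced, so its objective value is $F(a)>0$.

Let $W$ be spanned by the indicators of $4M$ disjoint intervals of length $\lfloor N/(4M)\rfloor$. Every $v\in W$ satisfies $\|\nabla v\|_1\le CM\|v\|_2/\sqrt N$. In an orthonormal basis of $W$, the map $A|_W$ is an $M\times4M$ Gaussian matrix. With probability tending to $1$, its $M$ singular values are at least $1/2$ [19], and $\|A\bar x\|_2\le2$.

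On this event, put $t=a_12^{i/2}/\|x\|_2$, and let $v\in W$ be the solution of least norm to
$$Av=t\|x\|_2\,A(\bar x+u_i).$$
Since $\|x\|_2\le\|a\|_1\sqrt N$, we have
$$\|\nabla v\|_1\le C'Mt\,\|A(\bar x+u_i)\|_2.$$
The vector $(x^{(i)}+v)/(1+t)$ is feasible for $P_{1,2}$. By homogeneity and (F1), its objective is at most $(F(a)+\|\nabla v\|_1)/(1+t)$. This is strictly less than $F(a)$ whenever
$$\|Au_i+A\bar x\|_2<c'/M, \tag{17}$$
for a suitable $c'\in(0,1]$.

The vectors $u_i$ are orthogonal to $\bar x$, so the family $(Au_i)$ is independent of $A\bar x$. Condition on $A\bar x$ with norm at most $2$. The ball in (17) contains an open cube of side $2c'M^{-3/2}$. On it, the density of $Au_i$ is at least $(M/2\pi)^{M/2}e^{-9M/2}$. Thus (17) has probability $p\ge(c''/M)^M$.

There are $n\ge\frac12\log_2N$ indices $i$, and
$$\log(np)\ge\log\log N-M\log(M/c'')-1\longrightarrow\infty.$$
By Lemma 10, (17) holds for some $i$ with probability tending to $1$. □

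### 5.3. Noisy Measurement Case

Stability requires the whole term $\log\log N$ in (14).

**Theorem 11.** *Let $x$ be nonconstant and $\alpha\in[0,1]$. If $1\le M\le c\log\log N$, then with probability at least $0.99$, $x$ is not stably recovered. Consequently, if the jumps of $x$ alternate in sign, the least $M$ giving stable recovery with probability at least $1/2$ satisfies*
$$c\,(m+\log\log N)\le M\le C\,(m+\log\log N).$$

*Proof.* If $K\ge\sqrt N$, then $M<K$. Hence $\ker A$ contains a nonzero vector that is constant on the pieces, and (F2) shows that recovery fails.

Otherwise some piece is longer than $\sqrt N$. Displacing an adjacent jump into it by $2^i\le\sqrt N$ samples gives $n\ge\frac12\log_2N$ elements of $\mathcal D$. Apply Lemma 10 with $\Omega$ the open ball of radius $1/3$ about $0$. Its probability is at least $\mathbb P(|g_1|<1/3)^M\ge4^{-M}$. So, with probability at least $1-6\cdot4^M/n\ge0.99$, one of these displacements satisfies $\|Ah\|_2<\|h\|_2/3$. Taking $e=0$ and $\epsilon=\|Ah\|_2$ violates Definition 1.

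The last assertion now follows from Theorems 6 and 8. □

These results establish, for step signals, the advantage in reconstruction error suggested in [8]. Take a fixed step function, a fixed $\alpha>0$, and $\log\log N\ll M\ll\log N$. With high probability the joint model has error at most $3\epsilon$ at every noise level, while TV has nonzero error even without noise.

## 6. Concluding Remarks

Subtracting any fixed multiple $\alpha\in(0,1]$ of the $\ell_2$-norm of the gradient changes the cost of resolution from $\log N$ to $\log\log N$ for stable recovery, and to $\log\log N/\log\log\log N$ for exact recovery. The sharp threshold is asymptotic and describes only extremely large $N$. At moderate sizes the relevant statement is (2): once $N\ge K^2/\alpha^2$, refining the grid no longer increases $m$.

The results concern one-dimensional periodic signals fixed in advance. The lower bound loses the factor $\chi$, so it can be far from the upper bound for staircases with few extremal pieces. The algorithm has a polynomial cost of high degree and is analyzed only under (14). We make no claim about local methods such as the conjugate gradient scheme of [8]. A fast solver with the same guarantee, and the corresponding theory for images, are left for further work.

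## Appendix

*Proof of Lemma 3.* Suppose that $|u'_j|\le|u_j|$ for all $j$, and let $i$ maximize $|u_j|$. Shrink the entries other than $u_i$ first. During this process the derivative in (F1) is at least $1-1/\sqrt2>1/4$. Shrinking $u_i$ afterwards does not increase $F$. Hence
$$F(u)-F(u')\ge\tfrac14\sum_{j\ne i}\big(|u_j|-|u'_j|\big). \tag{A.1}$$

Define $z''$ from $z'$ as follows. In each $E_k$, delete the entries whose sign is opposite to that of $b_k$, and scale down the rest so that their sum is $b_k$. If $b_k=0$, delete all entries. Then $\|z''\|_1=\|b\|_1$ and $\|z''\|_2\le\|b\|_2$. With (F1), we obtain
$$F(a)\ge F(z)\ge F(z')\ge F(z'')\ge F(b)\ge F(a)-\rho.$$
Each drop in this chain is therefore at most $\rho$.

Applying (A.1) to $z$ and $z'$ gives the first inequality in (8). In passing from $z'$ to $z''$, the positive and the negative entries lose equal total mass. No single entry accounts for more than half of the loss, so (A.1) gives
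$$\|z'-z''\|_1\le8\rho. \tag{A.2}$$

Let $j_k$ maximize $|z''_j|$ on $E_k$, and put $\beta_k=|b_k|-|z''_{j_k}|\in[0,|b_k|]$. Then $\|z''\|_2^2\le\sum_k|b_k|(|b_k|-\beta_k)$, and therefore
$$\alpha\sum_k|b_k|\beta_k\le\alpha\big(\|b\|_2^2-\|z''\|_2^2\big)\le2\|b\|_2\big(F(z'')-F(b)\big)\le2\|b\|_2\,\rho.$$
Also $|a_k|\beta_k\le|b_k|\beta_k+\|a\|_2|a_k-b_k|$. This is clear if $|a_k|\le|b_k|$, and otherwise follows from $\beta_k\le\|a\|_2$.

If $\|b\|_2\le2\|a\|_2$, these two inequalities give $\sum_k\gamma_k\beta_k\le5\rho$. If $\|b\|_2>2\|a\|_2$, the Cauchy–Schwarz inequality gives
$$\sum_k\gamma_k\beta_k\le\|b\|_2\le2\|b-a\|_2\le2\rho.$$
Finally,
$$\big\|z''_{E_k}-a_k\mathbf 1_{\{j_k\}}\big\|_1\le2\beta_k+|b_k-a_k|.$$
Multiply by $\gamma_k\le1$, sum over $k$, and add (A.2). The total is at most $10\rho+\rho+8\rho=19\rho$. □

*Proof of Lemma 4.* First let $q=1$. Split each $B\in\mathcal P$ recursively into two nearly equal parts. To each split interval $I$, attach the unit vector $\psi_I$ that is supported on $I$, is constant on both parts, and has mean zero. Together with the vectors $\mathbf 1_B/\sqrt{|B|}$, these form an orthonormal basis.

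At depth $i\ge0$, each $B$ has at most $2^i$ split intervals. They are disjoint and have length at most $2^{1-i}|B|$. Since $|\langle h,\psi_I\rangle|\le\sqrt{|I|}\,V_I(h)$,
$$\sum_{I\text{ at depth }i}|\langle h,\psi_I\rangle|\le2^{(1-i)/2}\|h\|_{\mathcal P}.$$
Truncate the coefficients of $g$ at depth $i$ at the level $2\sqrt i$. This gives
$$\langle g,h\rangle\le\sum_{i\ge0}2\sqrt i\;2^{(1-i)/2}\|h\|_{\mathcal P}+Z\|h\|_2\le C\|h\|_{\mathcal P}+Z\|h\|_2,$$
where
$$Z^2=\sum_{B\in\mathcal P}\frac{\langle g,\mathbf 1_B\rangle^2}{|B|}+\sum_{i\ge0}\ \sum_{I\text{ at depth }i}\big(|\langle g,\psi_I\rangle|-2\sqrt i\big)_+^2.$$
For $\xi\ge0$ we have $\mathbb E(|g_1|-\xi)_+^2\le e^{-\xi^2/2}$. Hence $\mathbb EZ^2\le n(1+\sum_{i\ge0}2^ie^{-2i})\le3n$, which proves the case $q=1$.

For general $q$, split each $B$ into at most $q$ intervals of length at most $\lceil|B|/q\rceil$. Those with an internal edge have length at most $2|B|/q$. The new partition has at most $nq$ intervals, and its seminorm is at most $\sqrt{2/q}\,\|h\|_{\mathcal P}$. Apply the case $q=1$ to it. □

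## References

[1] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Transactions on Information Theory*, vol. 52, no. 2, 2006.

[2] D. L. Donoho, "Compressed sensing," *IEEE Transactions on Information Theory*, vol. 52, no. 4, 2006.

[3] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, 1992.

[4] E. Esser, Y. Lou, and J. Xin, "A method for finding structured sparse solutions to nonnegative least squares problems with applications," *SIAM Journal on Imaging Sciences*, vol. 6, no. 4, 2013.

[5] P. Yin, Y. Lou, Q. He, and J. Xin, "Minimization of $\ell_{1-2}$ for compressed sensing," *SIAM Journal on Scientific Computing*, vol. 37, no. 1, 2015.

[6] Y. Lou, P. Yin, Q. He, and J. Xin, "Computing sparse representation in a highly coherent dictionary based on difference of $L_1$ and $L_2$," *Journal of Scientific Computing*, vol. 64, no. 1, 2015.

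[7] Y. Lou, T. Zeng, S. Osher, and J. Xin, "A weighted difference of anisotropic and isotropic total variation model for image processing," *SIAM Journal on Imaging Sciences*, vol. 8, no. 3, 2015.

[8] C. Liu, Q. Chen, B. Zhou, and H. Li, "$\ell_1$- and $\ell_2$-norm joint regularization based sparse signal reconstruction scheme," *Mathematical Problems in Engineering*, vol. 2016, Article ID 3567095, 2016.

[9] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348.

[10] P. Yin and J. Xin, "Iterative $\ell_1$ minimization for non-convex compressed sensing," *Journal of Computational Mathematics*, vol. 35, no. 4, 2017.

[11] Y. Hu, H. Wang, and X. Yang, "$\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence," arXiv:2603.02682.

[12] J.-F. Cai and W. Xu, "Guarantees of total variation minimization for signal recovery," *Information and Inference*, vol. 4, no. 4, 2015.

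[13] M. Genzel, M. März, and R. Seidel, "Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery," arXiv:2001.09952.

[14] A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen, "Adaptive risk bounds in univariate total variation denoising and trend filtering," *The Annals of Statistics*, vol. 48, no. 1, 2020.

[15] A. S. Dalalyan, M. Hebiri, and J. Lederer, "On the prediction performance of the Lasso," *Bernoulli*, vol. 23, no. 1, 2017.

[16] F. Ortelli and S. van de Geer, "Prediction bounds for higher order total variation regularized least squares," *The Annals of Statistics*, vol. 49, no. 5, 2021.

[17] C. Gao, F. Han, and C.-H. Zhang, "On estimation of isotonic piecewise constant signals," *The Annals of Statistics*, vol. 48, no. 2, 2020.

[18] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017; theorem numbering as in arXiv:1603.00897.

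[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," *IEEE Transactions on Information Theory*, vol. 64, no. 6, 2018.

[21] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Information and Inference*, vol. 3, no. 3, 2014.
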